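# How much robustness does overfitting cost in adversarial training? A matching viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Liu, Cao and Suykens proved that some overfitted ReLU networks in adversarial training have excess robust error $O(n\delta^d)$. They need separated classes, a regular distribution, and a radius $\delta$ so small that the $n$ training balls are disjoint. We remove these conditions and obtain sharp bounds. i) For every distribution, dimension, sample size and radius, some global minima of adversarial training have expected robust error at most twice the optimum, up to an arbitrarily small slack. ii) The factor two cannot be lowered, even under the earlier distributional assumptions. iii) Under those assumptions, for $d\ge2$ and $n(4\delta)^d\to\lambda$, we determine the excess robust error of the best global minimum up to constants independent of $\lambda$. For inputs of density one and noise rate $p$, its order is $p\lambda e^{-(1-p)\lambda}$. The main tool is a leave-one-out inequality for bipartite matchings.

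## 1 Introduction

Adversarial training [2] fits a network to the worst perturbation of each training input. For labels $y_i\in\{-1,1\}$ and the hinge loss $\phi(t)=\max\{1-t,0\}$, it minimizes

$$\widehat{\mathcal E}(f)=\frac1n\sum_{i=1}^n\ \sup_{x'\in B(x_i)}\phi\big(y_if(x')\big),\qquad B(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le\delta\}.\tag{1.1}$$

In experiments, driving the training objective down can raise the robust test error [3]. Shi, Liu, Cao and Suykens [1] asked whether this must happen at every global minimum. Their Theorem 1 constructs global minima with $O(\zeta^{-d/\alpha}\log\frac1\zeta+n)$ nonzero parameters whose excess robust error is at most

$$3J\big((4+2C_0)\delta\big)^dn,\qquad C_0\in(0,1].\tag{1.2}$$

Here $J$ bounds the input density, the two Bayes classes are $2\delta$-separated, and the conditional label probability is $\alpha$-smooth and stays $\zeta$ away from $1/2$.

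That theorem also requires all training inputs to be more than $6\delta$ apart. For $\delta\le1/12$, the unit cube splits into at most $(4\delta)^{-d}$ cells of side at most $6\delta$. By the birthday bound, the requirement holds with probability at most $\exp(-n(n-1)(4\delta)^d/2)$. It therefore confines the theorem to $n(4\delta)^d=O(1/n)$. This leaves the following question.

*How well can a global minimum of adversarial training generalize when the training balls overlap and the distribution is arbitrary?*

Our answer has three parts.

- **An upper bound without distributional assumptions.** Any fixed network $g$ can be turned into a global minimum of (1.1) whose expected robust error is at most twice that of $g$, plus an arbitrary $\varepsilon>0$ (Theorem 1). Under the distributional assumptions of [1], this replaces (1.2) by $\mathcal R(f_c)\min\{1,Jn(4\delta)^d\}+\varepsilon$ for every $n$, where $\mathcal R(f_c)$ is the Bayes error. The term $n$ in the network size becomes the number of noisy labels.
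- **A matching lower bound.** There are distributions satisfying the assumptions of [1] on which every global minimum loses the factor two (Theorem 2).
- **The order of the error as the balls overlap.** When $n(4\delta)^d\to\lambda$ and $d\ge2$, we give upper and lower bounds of the same order for all $\lambda$ (Theorems 3 and 4). They grow linearly at first, as (1.2) does, and then decay to zero.

Section 2 discusses related work and Section 3 fixes the setting. Sections 4 and 5 state the results, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Work

The closest work is [1]. We take from it the scheme of correcting a teacher network by local ReLU bumps. The network size needed for robust fitting and robust generalization on separated data is studied in [5, 6]. Pointwise interpolation of noisy labels is known to harm robustness in classification [7, 8] and in regression [9]. Those lower bounds do not apply to minimizers of (1.1) once balls with opposite labels meet, since such minimizers need not interpolate. Rates under structural assumptions are obtained in [10] for regression and in [11] for classification.

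The bipartite graph of conflicting examples underlies adversarial pruning [12] and the characterizations of optimal robust loss in [14, 15]. Bhattacharjee and Chaudhuri [13] prove that pruning followed by a suitable nonparametric rule is consistent. Their guarantee concerns the large-sample limit and a slightly smaller test radius. Ours holds at each sample size and at the training radius.

Leave-one-out bounds go back at least to [16], and are used for robust learning of classes of bounded complexity in [17, 18]. Our bound has no complexity term. Its form recalls the asymptotic factor two of Cover and Hart [4] for nearest neighbors.

Section 5 borrows the separate treatment of small and large clusters from Penrose [19], and the shifted-grid argument from Hochbaum and Maass [20]. Maximum matchings in one-dimensional bipartite geometric graphs are analyzed in [21].

## 3 Problem settings and common assumptions

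**Learning framework.** Let $\mathcal X\subset[0,1]^d$ be compact, let $\delta>0$, and let $\rho$ be a Borel probability measure on $\mathcal X\times\{-1,1\}$ with marginal $\rho_X$. The sample $D$ consists of independent draws $z_i=(x_i,y_i)$, $1\le i\le n$. All distances are in $\ell_\infty$, and $\operatorname{sgn}0=1$. Put $\eta(x)=\rho(y=1\mid x)$ and $f_c=\operatorname{sgn}(2\eta-1)$. For a Borel function $f$, define

$$E_f=\{(x,y):\operatorname{sgn}f(x')\ne y\text{ for some }x'\in B(x)\}.$$

This set is analytic, hence universally measurable. The standard error, the robust error and the optimal robust error are

$$\mathcal R(f)=\rho\{\operatorname{sgn}f(x)\neq y\},\qquad \mathcal R^\delta(f)=\rho(E_f),\qquad \mathcal R^\delta_*=\inf_f\mathcal R^\delta(f).$$

**Model formulation.** A network is a layered feedforward network with activation $\sigma(t)=\max\{t,0\}$. Its depth is the number of hidden layers, and its size is the number of nonzero parameters.

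Let $\Delta_D$ be the set of continuous functions that minimize (1.1) among *all* functions. These are the overfitted solutions. If an architecture contains a member of $\Delta_D$, then its global minima are exactly the members of $\Delta_D$ that it contains.

**Common assumptions.** The following conditions come from [1]. They are in force only where stated.

**Assumption 1 (bounded density).** $\rho_X$ has a Lebesgue density $h\le J$.

**Assumption 2 (separated classes).** If $f_c(x)\ne f_c(x')$, then $\|x-x'\|_\infty\ge2\delta$.

**Assumption 3 (smoothness and confidence).** $\eta$ is the restriction of a function in $W^\alpha_\infty([0,1]^d)$ with $\alpha\in\mathbb N$, and $|\eta-\frac12|>\zeta>0$ on $\mathcal X$.

In [1] the density is also bounded below. Our upper bounds do not need this.

## 4 Main Results for Arbitrary Distributions

### 4.1 Notations

Two examples $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and $B(x)\cap B(x')\ne\emptyset$. Let $\pi_n(z)$ be the probability that $z$ conflicts with at least one example of $D$. Under Assumption 1, a union bound gives

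$$\pi_n(z)\le\min\{1,Jn(4\delta)^d\}.\tag{4.1}$$

The *conflict graph* $G_D$ has vertices $1,\dots,n$ and joins conflicting examples. The labels make it bipartite.

For a graph $G$, let $T(G)$ be the size of a maximum matching and $N(S)$ the set of neighbors of a vertex set $S$. Let $\mathsf F$ be the set of vertices missed by some maximum matching. Put $\mathsf A=N(\mathsf F)\setminus\mathsf F$, and let $\mathsf C$ be the set of remaining vertices. We use the bipartite case of the Gallai–Edmonds theorem.

**Lemma 1** ([22, Section 3.2]). *In a finite bipartite graph:*

1. *$\mathsf F$ is an independent set;*
2. *every maximum matching matches $\mathsf A$ into $\mathsf F$ and matches $\mathsf C$ perfectly within itself;*
3. *every nonempty $X\subset\mathsf A$ satisfies $|N(X)\cap\mathsf F|\ge|X|+1$.*

Let $y_v\in\{-1,1\}$ indicate the side of a vertex $v$. For $s\in\{-1,1\}$, put

$$I_s(G)=\mathsf F\cup\{v\in\mathsf C:y_v=s\}.$$

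By Lemma 1, this is an independent set of size $|\mathsf F|+|\mathsf C|/2=|G|-T(G)$.

### 4.2 Generalization analysis of adversarial training global minima

The first proposition identifies examples that every overfitted solution must fit.

**Proposition 1.** *Every function $f$ satisfies $\widehat{\mathcal E}(f)\ge2T(G_D)/n$. If equality holds, then $y_if\ge1$ on $B(x_i)$ for all $i\in\mathsf F$.*

*Proof.* The balls of two conflicting examples share a point, and $\phi(t)+\phi(-t)\ge2$. So each edge of a maximum matching contributes at least $2$ to the sum in (1.1). In the case of equality, the vertices missed by that matching contribute zero. ∎

Lemma 2 in the Appendix shows that equality is attained, so the second statement applies to every $f\in\Delta_D$.

The second proposition is our main tool. It counts the examples that conflict with the fitted set when they are left out of the sample.

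**Proposition 2 (leave-one-out inequality).** *Let $G$ be a finite bipartite graph, and put*

$$\ell(v)=\frac12\sum_{s=\pm1}\mathbf 1\{v\text{ has a neighbor in }I_s(G-v)\}.$$

*Then every vertex cover $W$ of $G$ satisfies $\sum_{v\notin W}\ell(v)\le|W|$.*

*Proof.* The sets $\mathsf F,\mathsf A,\mathsf C$ refer to $G$. Fix a maximum matching. It matches $\mathsf A\setminus W$ into $\mathsf F\cap W$, and $\mathsf C\setminus W$ into $\mathsf C\cap W$. Since $\ell\le1$, it remains to prove

$$\sum_{v\in\mathsf F\setminus W}\ell(v)\le|\mathsf A\cap W|.\tag{4.2}$$

For $X\subset\mathsf A$, write $N'(X)=N(X)\cap\mathsf F$ and $\operatorname{sur}(X)=|N'(X)|-|X|$. Call $X$ *tight* if $\operatorname{sur}(X)=1$. The function $\operatorname{sur}$ is submodular, and is at least $1$ on nonempty sets. Hence the union of two intersecting tight sets is tight. The maximal tight sets $X_1,\dots,X_k$ are therefore disjoint.

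Let $v\in\mathsf F$, so that $T(G-v)=T(G)$. No neighbor of $v$ is missed by a maximum matching of $G-v$, because that matching could then be enlarged in $G$. All neighbors of $v$ lie on side $-y_v$. Thus $v$ has no neighbor in $I_{y_v}(G-v)$, and $\ell(v)\le\frac12$.

Suppose that $\ell(v)>0$. Then $I=I_{-y_v}(G-v)$ contains a neighbor of $v$, so $X=I\cap\mathsf A$ is nonempty and $v\in N'(X)$. The independent set $I$ avoids $N'(X)$ and contains at most half of $\mathsf C$. Consequently

$$|G|-1-T(G)=|I|\le|X|+|\mathsf F|-|N'(X)|+\tfrac12|\mathsf C|=|G|-T(G)-\operatorname{sur}(X).$$

So $X$ is tight, and $v\in N'(X_j)$ for some $j$. The left side of (4.2) is thus at most $\frac12\sum_j|N'(X_j)\setminus W|$.

If $X_j\subset W$, then $|N'(X_j)|=|X_j|+1\le2|X_j\cap W|$. Otherwise $X_j\setminus W$ is nonempty and all its neighbors lie in $W$, so Lemma 1 gives

$$|N'(X_j)\setminus W|\le(|X_j|+1)-(|X_j\setminus W|+1)=|X_j\cap W|.$$

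Summing over the disjoint sets $X_j$ proves (4.2). ∎

We can now state the main theorem. The construction uses one fair coin, which is included in the expectations.

**Theorem 1 (upper bound under the hinge loss).** *Let $\rho$, $d$, $n$ and $\delta$ be arbitrary, and let $\varepsilon>0$. Let $g$ be a network of depth $L$ and size $P$, and put $K=\#\{i:z_i\in E_g\}$. There are infinitely many networks $\hat f\in\Delta_D$, of depth $L+2$ and size $O(P+L+dK)$, with the following properties.*

*(a) If $g$ does not depend on $D$, then*

$$\mathbb E\,\mathcal R^\delta(\hat f)\le\mathcal R^\delta(g)+\int_{E_g}\pi_n\,d\rho+\varepsilon\le2\mathcal R^\delta(g)+\varepsilon.$$

*(b) If $g$ depends on $D$ in any measurable way, then*

$$\mathbb E\,\mathcal R^\delta(\hat f)\le\mathbb E\,\mathcal R^\delta(g)+2\mathcal R^\delta_*\sup_z\pi_n(z)+\varepsilon.$$

*(c) Under Assumption 1, for every sample,*

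$$\mathcal R(\hat f)\le\mathcal R(g)+J(2\delta)^dK+\varepsilon,\qquad\mathcal R^\delta(\hat f)\le\mathcal R^\delta(g)+J(4\delta)^dK+\varepsilon.$$

**Corollary 1.** *Let $n\ge1$ and $\delta,\varepsilon>0$.*

*(i) For every $\rho$, there are networks $\hat f\in\Delta_D$ with $\mathbb E\,\mathcal R^\delta(\hat f)\le2\mathcal R^\delta_*+\varepsilon$.*

*(ii) Under Assumptions 1–3, there are infinitely many networks $\hat f\in\Delta_D$ of depth $O(\log\frac1\zeta)$ and size $O(\zeta^{-d/\alpha}\log\frac1\zeta+dK)$, where $K=\#\{i:y_i\ne f_c(x_i)\}$, such that*

$$\mathbb E[\mathcal R(\hat f)-\mathcal R(f_c)]\le\mathcal R(f_c)\min\{1,Jn(2\delta)^d\}+\varepsilon,$$

$$\mathbb E[\mathcal R^\delta(\hat f)-\mathcal R^\delta_*]\le\mathcal R(f_c)\min\{1,Jn(4\delta)^d\}+\varepsilon.$$

As in [1], the depth and size constants in (ii) depend on $d$, $\alpha$ and the smoothness norm of $\eta$.

**Remark 1.** We compare these statements with [1, Theorem 1].

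1) Take the teacher used for (ii) and a small $\varepsilon$. Since $K\le n$, Theorem 1(c) recovers both error bounds of that theorem sample by sample, with no condition on the spacing of the inputs.

2) The robust bound in (ii) gains the factor $\mathcal R(f_c)/3$ over (1.2). It never exceeds $\mathcal R(f_c)+\varepsilon$, whereas (1.2) grows without limit in $n$. The expected number of added bumps is at most $\mathbb EK=n\mathcal R(f_c)$.

3) The teacher in [1] depends on $\rho$, as does the teacher in Corollary 1. Theorem 1(b) instead accepts the output of any learning algorithm. The correction uses only $D$, the teacher, the coin and a sufficiently small ramp width. It costs at most $2\mathcal R^\delta_*+\varepsilon$.

The next theorem shows that no choice of global minimum improves on the factor two.

**Theorem 2 (lower bound under the hinge loss).** *Let $0<\varepsilon<r<\frac13$, $n\ge8\varepsilon^{-2}\log(4/\varepsilon)$, $d\ge\log_2(n^2/\varepsilon)$ and $0<\delta\le\frac13$. There is a distribution with $\mathcal X=[0,1]^d$ and $\mathcal R^\delta_*\le r$ such that, with probability at least $1-\varepsilon$,*

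$$\mathcal R^\delta(f)\ge2r-\varepsilon\qquad\text{for every }f\in\Delta_D.$$

*This distribution satisfies Assumptions 1–3 for every $\alpha$, with $\zeta$ depending only on $r$, and its density is bounded away from zero.*

Parts (a) and (b) of Theorem 1 extend to the logistic loss and to every other nonnegative convex nonincreasing loss; see Appendix A.3.

## 5 Main Results in the Critical Regime

### 5.1 Notations and assumptions

The distribution in Theorem 2 depends on $n$. We now fix $\rho$ and let the radius $\delta=\delta_n$ satisfy

$$n(4\delta_n)^d\to\lambda\in(0,\infty).$$

We suppose that Assumptions 1 and 3 hold, and that Assumption 2 holds for some fixed radius, hence for all large $n$. In this regime the spacing condition of [1] fails with probability tending to one. Put

$$p=\min\{\eta,1-\eta\},\qquad a=\lambda h(1-p),\qquad b=\lambda hp,\qquad\Psi(\lambda)=\int_{\mathcal X}p(x)\,a(x)e^{-a(x)}\,d\rho_X.$$

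### 5.2 Robust generalization analysis of the best global minimum

**Theorem 3 (upper bound).** *Let $d\ge2$. There are networks $\hat f_n\in\Delta_D$, of the depth and size given in Corollary 1(ii), such that*

$$\limsup_{n\to\infty}\mathbb E[\mathcal R^{\delta}(\hat f_n)-\mathcal R^{\delta}_*]\le C\,\Psi(\lambda),$$

*where $C$ depends only on $d$ and $\zeta$.*

**Theorem 4 (lower bound).** *Every measurable choice of $f_n\in\Delta_D$ satisfies*

$$\liminf_{n\to\infty}\mathbb E[\mathcal R^{\delta}(f_n)-\mathcal R^{\delta}_*]\ge\frac{2\zeta}3\,\Psi(\lambda).$$

**Remark 2.** If $h\equiv1$ and $p$ is constant, then $\Psi(\lambda)=p(1-p)\lambda e^{-(1-p)\lambda}$. For small $\lambda$ this is the linear order found in [1]. For large $\lambda$, the unavoidable robust generalization gap decays exponentially. The factor $e^{-a}$ is the limiting probability that a noisy example conflicts with no other example. Up to constants, these isolated examples account for the whole gap.

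## 6 Conclusion

Exact minimization of the adversarial hinge loss need cost no more than a factor two in expected robust error, and this factor is optimal. For separated classes in dimension at least two, the unavoidable excess error in the critical regime has order $\Psi(\lambda)$.

As in [1], the upper bounds are existence results, and they do not say which minimum a gradient method finds. We have not determined the best dependence of $C$ on $d$ and $\zeta$, and Theorem 3 does not cover $d=1$.

# Appendix

## A Proof of Main Results in Section 4

### A.1 Proof of Theorem 1 and Corollary 1

For $I\subset\{1,\dots,n\}$, let $S_I$ be the set of examples that conflict with some $z_i$, $i\in I$. The first lemma turns a maximum independent set into a global minimum.

**Lemma 2.** *Fix $D$ and a network $g$ as in Theorem 1. Let $I$ be an independent set of $G_D$ of size $n-T(G_D)$. There are networks $f_\tau$, $\tau\in\{1,\frac12,\frac13,\dots\}$, of depth $L+2$ and size $O(P+L+dK)$, such that $\widehat{\mathcal E}(f_\tau)=2T(G_D)/n$ for all small $\tau$, and*

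$$\limsup_{\tau\to0}\mathcal R^\delta(f_\tau)\le\mathcal R^\delta(g)+\rho(S_I\setminus E_g).\tag{A.1}$$

*Under Assumption 1, the bounds of Theorem 1(c) also hold for all small $\tau$.*

*Proof.* Let $M=\{i\in I:z_i\in E_g\}$, so that $|M|\le K$. Let $\operatorname{clip}(t)=\sigma(t+1)-\sigma(t-1)-1$ be the projection onto $[-1,1]$. Define

$$\Gamma_i(x)=\sigma\Big(1-\frac1\tau\sum_{k=1}^d\big[\sigma(x^{(k)}-x_i^{(k)}-\delta)+\sigma(x_i^{(k)}-x^{(k)}-\delta)\big]\Big),$$

$$g_\tau=\operatorname{clip}(1+g/\tau),\qquad f_\tau=\operatorname{clip}\Big(g_\tau+2\sum_{i\in M}y_i\Gamma_i\Big).$$

Each $\Gamma_i$ uses two layers and $O(d)$ parameters. Two units per layer carry the sum forward. This gives the stated depth and size.

We have $0\le\Gamma_i\le1$, and $\Gamma_i=1$ on $B(x_i)$. Compactness gives two further facts.

- **(F1)** If a compact subset of $\mathcal X$ is disjoint from $B(x_i)$, then $\Gamma_i$ vanishes on it for all small $\tau$.
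- **(F2)** If $\operatorname{sgn}g=y$ on a compact set, then $g_\tau=y$ on it for all small $\tau$.

Let $i\in I$ and let $\tau$ be small. By independence and (F1), all bumps in the sum with label $-y_i$ vanish on $B(x_i)$. If $i\in M$, its own bump then forces $f_\tau=y_i$ on $B(x_i)$. If $i\notin M$, (F2) gives the same conclusion. Since $|f_\tau|\le1$, each of the other $T(G_D)$ examples has loss at most $2$. Proposition 1 now gives $\widehat{\mathcal E}(f_\tau)=2T(G_D)/n$.

By the same argument, a test example $(x,y)\notin E_g\cup S_M$ has $f_\tau=y$ on $B(x)$ for all small $\tau$. The reverse Fatou lemma gives $\limsup\mathcal R^\delta(f_\tau)\le\rho(E_g\cup S_M)$, which implies (A.1). Applying (F1) and (F2) to $\{x\}$ gives

$$\limsup_{\tau\to0}\mathcal R(f_\tau)\le\mathcal R(g)+\rho_X\Big(\bigcup_{i\in M}B(x_i)\Big).$$

Under Assumption 1, the last term is at most $J(2\delta)^dK$, and $\rho(S_M)\le J(4\delta)^dK$. ∎

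*Proof of Theorem 1.* Choose $s\in\{-1,1\}$ by a fair coin and apply Lemma 2 with $I=I_s(G_D)$. For all sufficiently small $\tau$, the network $\hat f=f_\tau$ lies in $\Delta_D$, satisfies (c), and has

$$\mathcal R^\delta(\hat f)\le\mathcal R^\delta(g)+\rho(S_I\setminus E_g)+\varepsilon.$$

These values of $\tau$ index the infinitely many networks.

Draw an independent example $z_{n+1}$, and let $G$ be the conflict graph of all $n+1$ examples. For a fixed Borel function $f$, let $W_f$ be the set of non-isolated vertices $v$ with $z_v\in E_f$. Two conflicting examples cannot both lie outside $E_f$, so $W_f$ is a vertex cover. Also,

$$\mathbb E|W_f|=(n+1)\int_{E_f}\pi_n\,d\rho.$$

The definition of $I_s$ does not depend on the order of the vertices. If $g$ is fixed, exchangeability and Proposition 2 therefore give

$$\mathbb E\,\rho(S_I\setminus E_g)=\frac1{n+1}\,\mathbb E\sum_{v:\,z_v\notin E_g}\ell(v)\le\frac{\mathbb E|W_g|}{n+1}=\int_{E_g}\pi_n\,d\rho.$$

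This proves (a).

For (b), Proposition 2 and $\ell\le1$ give $\sum_v\ell(v)\le2|W_f|$ for every fixed $f$. Hence

$$\mathbb E\,\rho(S_I)=\frac1{n+1}\,\mathbb E\sum_v\ell(v)\le2\mathcal R^\delta(f)\sup_z\pi_n(z).$$

Taking the infimum over $f$ proves (b). ∎

For the corollary we use Yarotsky's approximation theorem, in the layered form used in [1].

**Lemma 3** ([23, Theorem 1]). *Let $\alpha\in\mathbb N$ and $0<\theta<\frac12$. Every $f\in W^\alpha_\infty([0,1]^d)$ is within $\theta$, in the uniform norm, of a network of depth $O(\log\frac1\theta)$ and size $O(\theta^{-d/\alpha}\log\frac1\theta)$. The constants depend on $d$, $\alpha$ and the norm of $f$.*

*Proof of Corollary 1.* (i) Let $f$ be Borel and $\varepsilon'>0$. By inner regularity, the complement of $E_f$ contains a compact set $H$ with $\rho(H)\ge1-\mathcal R^\delta(f)-\varepsilon'$. The two sets $H_\pm=\bigcup_{(x,\pm1)\in H}B(x)$ are compact and disjoint. Networks are dense in $C(\mathcal X)$, so some network $g$ is positive on $H_+$ and negative on $H_-$. Then $\mathcal R^\delta(g)\le\mathcal R^\delta(f)+\varepsilon'$. Thus networks approach $\mathcal R^\delta_*$, and Theorem 1(a) applies.

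(ii) Apply Lemma 3 to $2\eta-1$ with $\theta=\zeta$. The resulting network has $\operatorname{sgn}g=f_c$ on $\mathcal X$. By Assumption 2, $f_c$ is constant on each $B(x)$. Hence

$$E_g=\{(x,y):y\ne f_c(x)\},\qquad\mathcal R^\delta(g)=\mathcal R(f_c)=\mathcal R^\delta_*.\tag{A.2}$$

The robust bound follows from Theorem 1(a) and (4.1). The standard bound follows from Theorem 1(c) with $\mathbb EK=n\mathcal R(f_c)$, together with $\mathcal R\le\mathcal R^\delta$. ∎

### A.2 Proof of Theorem 2

Inside $[0,3\delta]^d$, place a closed cube of side $\delta/4$ in each of the $2^d$ corners, and another, $H$, at the center. Points in different corner cubes are more than $2\delta$ apart. Every point of a corner cube is within $2\delta$ of every point of $H$.

Put $t=r-\varepsilon/2$ and $p=r/(1-t)$, so that $p<r/(1-r)<\frac12$. Choose a smooth function $\psi$ with values in $[0,1]$ that equals $1$ on the corner cubes, vanishes on $H$, and has $\int_{[0,1]^d}\psi\le\frac12$. With $\omega=\varepsilon/(4n)$, define

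$$\eta=1-p\psi,\qquad\rho_X=(1-\omega)\big[t\,\mathrm{Unif}(H)+(1-t)\,\mathrm{Unif}(\text{corner cubes})\big]+\omega\,\mathrm{Unif}([0,1]^d).$$

Then $f_c\equiv1$, and all the stated assumptions hold with $\zeta=\frac12-\frac r{1-r}$. Since $p/2\le r$,

$$\mathcal R^\delta_*=\mathcal R(f_c)=(1-\omega)r+\omega p\int\psi\in[(1-\omega)r,\ r].$$

With probability at least $1-\varepsilon/4$, no example comes from the last mixture component. Condition on this event. Two examples share a corner cube with probability at most $\binom n22^{-d}\le\varepsilon/2$. Each example is negative with probability $r$ and lies in $H$ with probability $t$. By Hoeffding's inequality, the negative examples outnumber those in $H$, except with probability $e^{-n\varepsilon^2/8}\le\varepsilon/4$.

So, with probability at least $1-\varepsilon$, the negative examples have all their neighbors in $H$ and outnumber them. Some negative example $i$ then lies in $\mathsf F$. By Proposition 1, every $f\in\Delta_D$ is negative on $B(x_i)$, and this ball meets $B(x)$ for every $x\in H$.

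The conditional robust error of $f$ is therefore $1$ on $H$, where the conditional Bayes error is $0$. Elsewhere it is at least the conditional Bayes error. Hence

$$\mathcal R^\delta(f)\ge\rho_X(H)+\mathcal R(f_c)\ge(1-\omega)(2r-\varepsilon/2)\ge2r-\varepsilon.\qquad∎$$

### A.3 Robust generalization with other convex losses

For the logistic loss, the infimum of (1.1) need not be attained, so we consider approximate minimizers.

**Theorem 5 (upper bound under convex losses).** *Let $\phi:\mathbb R\to[0,\infty)$ be convex and nonincreasing. Parts (a) and (b) of Theorem 1 hold for networks of depth $O(L+\log n)$ and size $O(P+L+dn)$ whose objective (1.1) is within $\varepsilon$ of its infimum over continuous functions.*

*Proof.* Take a continuous $f$ within $\varepsilon/2$ of the infimum, and put $t_i=\min_{B(x_i)}y_if$. Its objective is $\frac1n\sum_i\phi(t_i)$, and $t_i+t_j\le0$ on every edge.

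Let $I=I_s(G_D)$. Replace $t_i$ by $\max\{t_i,0\}$ for $i\in I$, and by $\min\{t_i,0\}$ for $i\notin I$. The edge constraints are preserved. By Lemma 1, a maximum matching pairs each $j\notin I$ with a distinct $i\in I$. If $t_j$ was positive, then this pair becomes $(0,0)$, and the old values satisfy

$$\phi(t_i)+\phi(t_j)\ge\phi(-t_j)+\phi(t_j)\ge2\phi(0).$$

No other value decreases, so $\sum_i\phi(t_i)$ does not increase. Now lower each $t_j$, $j\notin I$, slightly so that it is negative, at a cost of at most $\varepsilon/2$ in the objective.

Choose $R>\max_i|t_i|$ and define

$$f_-=\max_{i:\,y_i=1}\{-R+(R+t_i)\Gamma_i\},\qquad f_+=\min_{i:\,y_i=-1}\{R-(R+t_i)\Gamma_i\},$$

$$f_\tau=\max\{f_-,\min\{g,f_+\}\}.$$

An empty maximum is $-R$ and an empty minimum is $R$. Binary trees of maxima and minima give the stated depth and size.

If $y_i=1$, then $f_\tau\ge t_i$ on $B(x_i)$. If $y_i=-1$, then $f_+\le-t_i$ on $B(x_i)$. For small $\tau$, (F1) and the edge constraints also give $f_-\le-t_i$ there. Thus $f_\tau$ has the required objective value.

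Finally, let $(x,y)\notin E_g\cup S_I$. By (F1) and the negativity of $t_j$ outside $I$, for small $\tau$ we have $f_+>0$ on $B(x)$ if $y=1$, and $f_-<0$ on $B(x)$ if $y=-1$. In both cases $(x,y)\notin E_{f_\tau}$. This gives (A.1), and the rest of the proof of Theorem 1 is unchanged. ∎

## B Proof of Main Results in Section 5

Call an example *clean* if $y=f_c(x)$, and *noisy* otherwise. By Assumption 2, every conflict joins a clean example to a noisy one. We divide all distances by $4\delta$, so adjacent vertices are at distance at most $\frac12$. Write $Q=[-\frac12,\frac12]^d$.

Let $\mathcal G(a,b)$ be the graph whose clean and noisy vertices are independent Poisson processes on $\mathbb R^d$ of intensities $a$ and $b$. A clean and a noisy vertex are adjacent when their distance is at most $\frac12$.

**Lemma 4 (local limit).** *For $\rho_X$-almost every $x$, the following holds. Add a clean or a noisy example at $x$ to $D$, and apply the map $x'\mapsto(x'-x)/(4\delta_n)$. On each fixed cube, the conflict graph, with its vertex positions and types, converges in total variation to $\mathcal G(a(x),b(x))$ with the same vertex added at the origin.*

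*Proof.* Extend $h(1-p)$ and $hp$ by zero outside $\mathcal X$. Let $x$ be a Lebesgue point of both functions and a density point of $\mathcal X$.

The rescaled intensities converge in $L^1$ on the cube to $a(x)$ and $b(x)$. Each example falls in the cube with probability $O(1/n)$, so replacing the binomial count by a Poisson count costs $O(1/n)$ in total variation. Hence the positions and types converge.

For large $n$, the cube meets only one Bayes class. Two fixed positions at distance less than $\frac12$ have perturbation cubes that overlap in positive volume. Since $x$ is a density point, this overlap meets the rescaled $\mathcal X$ for all large $n$. Distances equal to $\frac12$ have probability zero. So the two adjacency rules agree with probability tending to one. ∎

### B.1 Proof of Theorem 3

Put $\kappa=(1-2\zeta)/(1+2\zeta)$, so that $b\le\kappa a$. Set

$$\kappa'=\frac{1+\kappa}2,\qquad\gamma=\frac{1-\kappa}{20d},\qquad c=\sqrt{1+\gamma}-1.$$

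By the mean value theorem, we can choose $\beta>1$ such that

$$\kappa(\theta^\beta-1)\le\kappa'(\theta-1)\qquad\text{for }1\le\theta\le1+1/c.\tag{B.1}$$

Then choose $\Lambda$ with $(1+5/\Lambda)^d\le\sqrt\beta$. These constants, and every $C$ below, depend only on $d$ and $\zeta$.

Call a noisy vertex *critical* if it is not isolated and belongs to a set $S$ of noisy vertices of one of the following types:

- **(I)** $\operatorname{diam}S\le2\gamma$ and $|N(S)|\le|S|$;
- **(II)** $\gamma<\operatorname{diam}S\le\Lambda+4$ and $|N(S)|\le\beta|S|$.

Whether a vertex is critical depends only on the graph within distance $\Lambda+5$. The next lemma reduces the global matching problem to this local property.

**Lemma 5.** *In a conflict graph, let $V$ be the set of clean vertices covered by every maximum matching. There are at least $(1-\beta^{-1/2})|V|$ critical vertices.*

*Proof.* The set $V$ consists of the clean vertices in $\mathsf A\cup\mathsf C$. Let $U$ be the set of their partners in a fixed maximum matching. By Lemma 1, $U\subset\mathsf F\cup\mathsf C$, so $U$ has no neighbor in $\mathsf F$. Hence $N(U)=V$.

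The noisy part $S$ of each component of the subgraph induced by $U\cup V$ therefore satisfies $|N(S)|=|S|$. If $\operatorname{diam}S\le2\gamma$, all its vertices are critical.

Let $S^*$ be the union of the other noisy parts, so that $|N(S^*)|=|S^*|$. Within a component, the noisy vertices are linked by steps of length at most $1$. Thus every $v\in S^*$ has another vertex of $S^*$ at a distance in $(\gamma,1+\gamma]$.

Tile $\mathbb R^d$ by cubes of side $\Lambda$, using a uniformly random shift. For a tile $R$, let $R^+$ be the concentric cube of side $\Lambda+4$. If $R$ contains a noncritical vertex of $S^*$, then $S^*\cap R^+$ has diameter in $(\gamma,\Lambda+4]$ and is not of type (II). Writing $m$ for the number of noncritical vertices of $S^*$, we obtain

$$\beta m\le\sum_R|N(S^*\cap R^+)|.$$

A vertex counted for $R$ lies in the concentric cube of side $\Lambda+5$. On average over the shift, it is counted at most $(1+5/\Lambda)^d\le\sqrt\beta$ times. Hence $m\le\beta^{-1/2}|N(S^*)|\le\beta^{-1/2}|V|$. The other $|V|-m$ vertices of $U$ are critical. ∎

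**Lemma 6.** *Let $d\ge2$ and $0\le b\le\kappa a$. A noisy vertex added to $\mathcal G(a,b)$ at the origin is critical with probability at most $Cae^{-a}$.*

*Proof.* If $a\le2$, the origin has a neighbor with probability at most $a\le e^2ae^{-a}$. So assume $a>2$. For independent Poisson variables $Y,Y'$, numbers $k,\nu\ge0$ and $\theta\ge1$, Markov's inequality gives

$$\mathbb P(Y\le k+\nu Y')\le\theta^k\exp\{-(1-1/\theta)\,\mathbb EY+(\theta^\nu-1)\,\mathbb EY'\}.\tag{B.2}$$

*Type (I).* The bounding box $R$ of $S$ is also the bounding box of the origin and $j\le2d$ further vertices $u_1,\dots,u_j$ of $S$. Let its sides be $t_1,\dots,t_d$, and put $t=\sum_kt_k$. Then

$$\max_i\|u_i\|_\infty\le t\le\frac{1-\kappa}{10},\qquad\operatorname{vol}R\le(t/d)^d\le t^2/4.$$

Let $\Omega=\{0,u_1,\dots,u_j\}+Q$. The cubes forming $\Omega$ share a box with sides $1-t_k$. For each $k$, the set $\Omega$ also contains a slab of thickness $t_k$ on each of the two faces of this box normal to the $k$th axis. These pieces have disjoint interiors, so

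$$\operatorname{vol}\Omega\ge(1-t)(1+2t)=1+t-2t^2.$$

Let $Y$ count the clean vertices in $\Omega$, and let $Y'$ count the noisy vertices in $R$ other than $0,u_1,\dots,u_j$. Type (I) implies $Y\le j+1+Y'$.

For fixed $u_1,\dots,u_j$, apply (B.2) with $\nu=1$ and $1/\theta=t/2+1/a\le1$. Then $\theta\le a$ and $(\theta-1)\mathbb EY'\le\kappa at/2$. The exponent in (B.2) is at most

$$-a(1+t-2t^2)+(1+t)\Big(\frac{at}2+1\Big)+\frac{\kappa at}2\le2-a-at\Big(\frac{1-\kappa}2-\frac{5t}2\Big)\le2-a-\frac{1-\kappa}4\,at.$$

By the multivariate Mecke formula [24, Theorem 4.4], an expected sum over distinct $j$-tuples of noisy vertices equals $b^j$ times the integral over $j$ added vertices. A union bound therefore shows that the probability of type (I) is at most

$$\sum_{j=0}^{2d}b^ja^{j+1}e^{2-a}\int_{\mathbb R^{dj}}e^{-\frac{1-\kappa}4a\max_i\|u_i\|_\infty}\,du\le Ce^{-a}\sum_{j=0}^{2d}a^{1+(2-d)j}\le Cae^{-a}.$$

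The integral is read as $1$ when $j=0$.

*Type (II).* Choose $\xi\in(0,\frac14)$ so small that $w=(1-2\xi)^{d/2}$ satisfies $w^2(1+(1-\kappa')c)\ge1$. Fix a grid of mesh $\xi$, and let $H$ be the union of its closed cells that meet $S$. Since $0\in S$ and $\operatorname{diam}S\le\Lambda+4$, there are at most $C$ possible sets $H$.

Put $\Omega=H+(1-2\xi)Q\subset S+Q$ and $r=(\operatorname{vol}\Omega)^{1/2}$. The set $H$ contains two points more than $\gamma$ apart, so $r^2\ge(1+\gamma)w^2$, that is, $r-w\ge cw$. The Brunn–Minkowski inequality gives

$$(\operatorname{vol}\Omega)^{1/d}\ge(\operatorname{vol}H)^{1/d}+1-2\xi.$$

Raising this to the power $d/2\ge1$ yields $\operatorname{vol}H\le(r-w)^2$.

Let $Y$ count the clean vertices in $\Omega$, and let $Y'$ count the noisy vertices in $H\setminus\{0\}$. Type (II) implies $Y\le\beta+\beta Y'$. For fixed $H$, take $\theta=r/(r-w)\le1+1/c$. By (B.1) and (B.2), this event has probability at most

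$$\theta^\beta e^{-arw+\kappa'aw(r-w)}=\theta^\beta e^{-a[w^2+(1-\kappa')w(r-w)]}\le Ce^{-a}.$$

A union bound over $H$ finishes the proof. ∎

*Proof of Theorem 3.* Use the teacher $g$ from (A.2). Let $I$ consist of $\mathsf F$ and the clean vertices of $\mathsf C$. Clean and noisy vertices form a bipartition of $G_D$, so $I$ is independent and has size $n-T(G_D)$. Lemma 2 gives a network $\hat f_n\in\Delta_D$ with

$$\mathcal R^\delta(\hat f_n)-\mathcal R^\delta_*\le\rho(S_I\setminus E_g)+1/n.$$

An example $z_{n+1}\in S_I\setminus E_g$ is clean and conflicts with a vertex of $\mathsf F$. Adding it increases the matching number, so it belongs to the set $V$ of Lemma 5 for the graph on $n+1$ examples. By exchangeability and Lemma 5,

$$\mathbb E\,\rho(S_I\setminus E_g)\le\frac{\mathbb E|V|}{n+1}\le\frac1{1-\beta^{-1/2}}\int p(x)\,\mathbb P(\text{a noisy example added at }x\text{ is critical})\,d\rho_X.$$

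By Lemmas 4 and 6 and bounded convergence, the limit of the right side is at most $C\Psi(\lambda)$. ∎

### B.2 Proof of Theorem 4

Let $A_n$ be the set of $x$ such that $(x,f_c(x))$ conflicts with an isolated vertex of $G_D$. Isolated vertices lie in $\mathsf F$. By Proposition 1, the conditional robust error of $f_n$ is at least $1-p(x)$ on $A_n$. Elsewhere it is at least $p(x)$. Together with (A.2), this gives

$$\mathcal R^\delta(f_n)-\mathcal R^\delta_*\ge\int_{A_n}(1-2p)\,d\rho_X\ge2\zeta\,\rho_X(A_n).$$

By Lemma 4, $\mathbb P(x\in A_n)\to\mathbb P(Z>0)$ for $\rho_X$-almost every $x$, where $Z$ counts the isolated noisy vertices of $\mathcal G(a(x),b(x))$ in $Q$. We may assume $b(x)>0$, since the other points contribute nothing to $\Psi$.

The Mecke formula gives $\mathbb EZ=be^{-a}$. For $u,u'\in Q$, the union of $u+Q$ and $u'+Q$ has volume at least $1+|u_1-u_1'|$, where $u_1,u_1'$ are the first coordinates. Therefore

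$$\mathbb E[Z(Z-1)]\le b^2e^{-a}\int_Q\int_Qe^{-a|u_1-u_1'|}\,du\,du'\le\frac{2b}a\,be^{-a}\le2\,\mathbb EZ.$$

By the Cauchy–Schwarz inequality and $b\ge pa$,

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac13\,be^{-a}\ge\frac13\,pae^{-a}.$$

Fatou's lemma gives $\liminf_n\mathbb E\,\rho_X(A_n)\ge\Psi(\lambda)/3$, and the theorem follows. ∎

## References

[1] Z. Shi, F. Liu, Y. Cao, J. A. K. Suykens. Can overfitted deep neural networks in adversarial training generalize? An approximation viewpoint. arXiv:2401.13624, 2024.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[3] L. Rice, E. Wong, J. Z. Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.

[4] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inform. Theory 13, 1967.

[5] B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. NeurIPS, 2022.

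[6] Y. Kim, C. Moon, C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. NeurIPS, 2025.

[7] M. Belkin, D. Hsu, P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161, 2018.

[8] D. Paleka, A. Sanyal. A law of adversarial risk, interpolation, and label noise. arXiv:2207.03933, 2022.

[9] J. Peng, Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

[10] J. Peng. On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116, 2026.

[11] Y. Zhang, J. Peng, Y. Yang. Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.

[12] Y.-Y. Yang, C. Rashtchian, Y. Wang, K. Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. arXiv:1906.03310, 2019.

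[13] R. Bhattacharjee, K. Chaudhuri. When are non-parametric methods robust? ICML, 2020.

[14] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[15] A. N. Bhagoji, D. Cullina, V. Sehwag, P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. ICML, 2021.

[16] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Inform. and Comput. 115, 1994.

[17] O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. arXiv:2209.07369, 2022.

[18] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[19] M. Penrose. On a continuum percolation model. Adv. Appl. Probab. 23, 1991.

[20] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32, 1985.

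[21] F. Sentenac, N. Noiry, M. Lerasle, L. Ménard, V. Perchet. Online matching in geometric random graphs. arXiv:2306.07891, 2023.

[22] L. Lovász, M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[23] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94, 2017.

[24] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
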